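# On Random Subset Generalization Error Bounds with All Expectations Outside the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether a generalization bound based on a random subset of $M$ out of $N$ samples can keep its factor $1/\sqrt M$ when every expectation is moved outside the square root. First, we optimize the expected square root of the relative entropy over the prior and the auxiliary random variable. Up to constants, the optimum is an explicit functional of the conditional information density. Then, we determine, up to constants, the largest generalization error compatible with each value of this quantity. Apart from a polynomially small remainder, the factor survives exactly when $M=O(N/\log N)$ for bounded losses, and exactly when also $M=\Omega(\log N)$ for subgaussian losses. Finally, we give an algorithm for which the new bound is nearly tight, while the known subset bounds are polynomially loose for every subset size.

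## I. Introduction

A learning algorithm $P_{W|S}$ produces a hypothesis $W$ from a dataset $S=(Z_1,\dots,Z_N)$ drawn i.i.d. from $P_Z$. For a real-valued loss $\ell$, let $L_{P_Z}(w)\triangleq\mathbb E[\ell(w,Z)]$ and $L_S(w)\triangleq\frac1N\sum_i\ell(w,Z_i)$. We study the *expected generalization error*
$$\overline{\mathrm{gen}}\triangleq\mathbb E[L_{P_Z}(W)-L_S(W)].$$

Russo and Zou [1] and Xu and Raginsky [2] controlled this quantity with mutual information. Bu et al. [3] refined their bounds using individual samples, and Negrea et al. [4] using random subsets. We call this the *standard setting*, and in it we write $X=S$.

In the *randomized subsample setting* of Steinke and Zakynthinou [5], fair bits $U=(U_1,\dots,U_N)$ select $Z_i=\tilde Z_{i+U_iN}$ from an i.i.d. super-sample $\tilde S$ of size $2N$. There we write $X=U$, condition every distribution on $\tilde S$, and include $\tilde S$ in the outermost expectation.

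A subset bound has three ingredients: an independent, uniformly random set $J\subseteq[N]$ of size $M$; an auxiliary variable $R$, independent of the data and of $J$, which holds part of the algorithm's randomness; and a prior $Q$ that does not see $X_J$. Let
$$D\triangleq D_{\mathrm{KL}}(P_{W|X,R}\,\|\,Q_{W|J,X_{J^c},R}),\qquad \mathcal K_M\triangleq\mathbb E\big[\sqrt D\big].$$
Using the framework of Hellström and Durisi [8], Rodríguez-Gálvez et al. [7, Propositions 2 and 4] extended [4, Theorem 2.4] to
$$|\overline{\mathrm{gen}}|\le\mathbb E\Big[\sqrt{\tfrac{2\sigma^2}{M}\,\mathbb E_{X_J}[D]}\Big].\tag{1}$$
In the standard setting the loss is $\sigma$-subgaussian. In the randomized subsample setting it lies in $[a,b]$ and $\sigma=b-a$.

They also observed that this framework cannot move the expectation over $X_J$ outside the square root. For bounded losses, a different argument [4, Theorem 2.5], [6, Theorem 3.7], [7, Proposition 5] moves it but loses the factor $1/\sqrt M$:
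$$\overline{\mathrm{gen}}\le\sqrt2\,(b-a)\,\mathcal K_M.\tag{2}$$

Later subset and block bounds [9], [10] keep the expectation over the selected coordinates inside the square root. The total variation version of (2) in [11] has no factor $1/\sqrt M$. PAC-Bayesian arguments keep the factor but add a constant, which gives bounds of order
$$\sigma\,(1+\mathcal K_M)/\sqrt M.\tag{3}$$
Applying Chu and Raginsky [12, Theorems 1 and 2] conditionally, one may replace $\mathcal K_M$ in (3) by $\mathbb E\sqrt{\log(1+dP_{W|X,R}/dQ)}$. The additive constant remains, and it dominates when the prior predicts the algorithm well.

It is therefore natural to ask whether the limitation found in [7] belongs to the framework or to the problem. That is, does
$$|\overline{\mathrm{gen}}|\le C\sigma\,\mathcal K_M/\sqrt M\tag{4}$$
hold, and if not, what should replace it? In this work, we answer this question for all $M$ and $N$, up to universal constants. In particular:

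(i) We compute the infimum of $\mathcal K_M$ over $R$ and $Q$. The best $R$ moves even the expectation over $W$ outside the square root (Proposition 1).

(ii) We prove (4) with logarithmic corrections that disappear for intermediate $M$ (Propositions 2 and 3, and Corollary 1).

(iii) We show that every term of these bounds is necessary, and that the uniformly random subset cannot be replaced by a random block of a partition (Propositions 4 and 5).

(iv) We show that the improvement over (1)–(3) can be polynomial, even after these are optimized over $M$, $R$, and $Q$ (Proposition 6).

## II. Preliminaries

### 1) Notation

All spaces are standard Borel, logarithms are natural, and $c,C$ denote positive universal constants. We write $t_+\triangleq\max\{t,0\}$, $\mathrm{TV}(P,Q)\triangleq\sup_A|P(A)-Q(A)|$, and
$$\Lambda(t)\triangleq\log(e+1/t).$$
A loss is $\sigma$-subgaussian if $\mathbb E[e^{s(\ell(w,Z)-L_{P_Z}(w))}]\le e^{s^2\sigma^2/2}$ for all $w$ and $s$.

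### 2) A helpful divergence

Define
$$\rho(t)\triangleq\sqrt{1+2t_+}-1,\qquad D_\rho(P\|Q)\triangleq\mathbb E_P\Big[\rho\Big(\log\frac{dP}{dQ}\Big)\Big],$$
with $D_\rho=\infty$ unless $P\ll Q$. The function $\rho$ is nondecreasing and subadditive, and $\rho(t)\le\min\{t_+,\sqrt{2t_+}\}$. The map $u\mapsto u\rho(\log u)$ is convex, since $\rho'+\rho''\ge0$ on $(0,\infty)$. Hence $D_\rho$ is an $f$-divergence and satisfies the data processing inequality.

Let $\mathsf P$ be the law of $(J,X,W)$. Let $\mathsf P^*\triangleq P_{J,X}\times P_{W|J,X_{J^c}}$ be the law obtained when $X_J$ is replaced by an independent copy. We set
$$\mathcal I_M\triangleq D_\rho(\mathsf P\|\mathsf P^*)=\mathbb E\Big[\sqrt{1+2\,\iota(W;X_J|X_{J^c})_+}-1\Big],$$
where $\iota(W;X_J|X_{J^c})=\log(d\mathsf P/d\mathsf P^*)$ is the conditional information density. No expectation is left under this square root.

**Lemma 1.** *Let $\Gamma(y)\triangleq\int_0^ye^{r^2/2}dr$. Then:*

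*(i) $\mathrm{TV}(P,Q)\le D_\rho(P\|Q)\le\sqrt{2D_{\mathrm{KL}}(P\|Q)}$.*

*(ii) If $A\ge0$ and $0\le\chi\le1$, then $\mathbb E_P[\chi A]\le2D_\rho(P\|Q)+\mathbb E_Q[\chi\,\Gamma(A)]$.*

*(iii) $\mathcal I_M\le2D_\rho(\mathsf P\,\|\,P_{J,X}\times Q_{W|J,X_{J^c}})$ for every prior $Q$.*

*(iv) If $\mathcal I_M<\infty$, then $P_{W,X}\ll P_W\times P_X$.*

Part (ii) is a variant of the decorrelation lemma [12, Lemma 1] whose information term vanishes at $P=Q$. Complete proofs of all results are in the Appendix.

## III. Subset Bounds

In this section, we first optimize the free choices in $\mathcal K_M$. Then, we determine what this quantity implies about generalization.

### A. The best prior and auxiliary variable

In [4] and [7], the variable $R$ holds the mini-batch indices of stochastic gradient Langevin dynamics. In general, any kernel $P_{W|X,R}$ whose average over $R$ equals $P_{W|X}$ implements the same algorithm.

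**Proposition 1.** *In either setting,*
$$\tfrac13\,\mathcal I_M\le\inf\mathcal K_M\le12\,\mathcal I_M,$$
*where the infimum is over all $R$, all implementations $P_{W|X,R}$, and all priors. A single implementation achieves the upper bound for every $M$.*

*Sketch of the proof.* The lower bound follows from Lemma 1. For the upper bound, $R$ is a Poisson process, which the posterior and the prior each use to rank a common list of hypotheses. Both output their $j$-th candidate with probability proportional to $j^{-5}$. The relative entropy is then controlled by the changes of rank. These are integers, so taking square roots does not inflate small perturbations. ∎

**Remark 1.** The ranking is that of the Poisson functional representation [13], and the rank computation follows the generalized Poisson matching lemma [14]. Polynomially weighted selection of a Poisson point also appears in [15]. Here these tools are used to obtain a purely multiplicative estimate.

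### B. Achievable subset bounds

Define the increasing functions
$$\Psi(t)\triangleq t\sqrt{\frac1M+\frac{\Lambda(t)}N},\qquad\Phi(t)\triangleq t\sqrt{\frac1M+\frac{\Lambda(t)}N+\frac{\Lambda(t)}{M^2}},$$
with $\Psi(0)=\Phi(0)=0$.

**Proposition 2.** *In either setting, if the loss takes values in $[a,b]$, then*
$$|\overline{\mathrm{gen}}|\le100\,(b-a)\,\Psi(\mathcal I_M).$$

**Proposition 3.** *In the standard setting, if the loss is $\sigma$-subgaussian, then*
$$|\overline{\mathrm{gen}}|\le160\,\sigma\,\Phi(\mathcal I_M).$$

By Proposition 1, both bounds hold with $\mathcal K_M$ in place of $\mathcal I_M$, for every $R$ and $Q$, after tripling the constants.

*Sketch of the proofs.* We evaluate the density of the algorithm on three copies of the data, each with about $M$ coordinates resampled, and take the expected median. The result is within $O(\mathcal I_M)$ of the original density in $L^1$. For bounded losses, its generalization error is $O(\mathcal I_M/\sqrt M)$. To return to the original density, we show that the generalization error rarely exceeds the order of $\sqrt{1/M+\Lambda(\mathcal I_M)/N}$. Subgaussian losses require a truncation, which produces the last term of $\Phi$. ∎

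Evaluating $\Psi$ and $\Phi$ at $\mathcal K_M+N^{-\alpha}$ gives the following form of (4).

**Corollary 1.** *Fix $\alpha>0$ and let $N\ge3$. There is a constant $C_\alpha$ such that*
$$|\overline{\mathrm{gen}}|\le C_\alpha\,\sigma\,\frac{\mathcal K_M+N^{-\alpha}}{\sqrt M}\tag{5}$$
*in each of the following cases:*

*(i) the loss lies in $[a,b]$, $\sigma=b-a$, and $M\le N/\log N$;*

*(ii) the setting is standard, the loss is $\sigma$-subgaussian, and $\log N\le M\le N/\log N$.*

**Remark 2.** A direct clipping argument (Appendix C) gives
$$|\overline{\mathrm{gen}}|\le7\sigma\,\mathcal I_M\sqrt{\Lambda(\mathcal I_M)/M}.\tag{6}$$
This holds for any law of $J$ on sets of size $M$ with $\Pr(i\in J)=M/N$ for all $i$. Its constant is much smaller, but its order is worse for $1\ll M\ll N$.

### C. Non-achievable subset bounds

**Proposition 4.** *For all $1\le M\le N$ and $t>0$, each of the following is attained by some distribution $P_Z$, algorithm, loss, and prior with $\mathcal K_M\le t$ and constant $R$:*

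*(i) $\overline{\mathrm{gen}}\ge c\min\{1,t,\Psi(t)\}$, with a loss in $[-1,1]$, in either setting;*

*(ii) $\overline{\mathrm{gen}}\ge c\,\Phi(t)$, with a $1$-subgaussian loss.*

*Sketch of the proof.* One step of Langevin dynamics gives the term $1/M$. The same step on rare, large samples gives the term $\Lambda/M^2$. An algorithm that reacts only to an unusually large sample mean gives the term $\Lambda/N$. ∎

Combining this with (2) and Propositions 2 and 3, the largest generalization error subject to $\mathcal K_M\le t$ is of order $\min\{1,t,\Psi(t)\}$ for bounded losses and $\Phi(t)$ for subgaussian losses. By Proposition 1, the same is true under the constraint $\mathcal I_M\le t$.

In particular, (4) is false without a remainder. Taking $t\le e^{-N}$ shows that (2) cannot be multiplied by any factor that vanishes as $M$ grows. Taking $t=N^{-\alpha}$ shows that the ranges of $M$ in Corollary 1 are necessary up to constants. Thus, for subgaussian losses, (5) fails at both customary choices $M=1$ and $M=N$, and holds between them.

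The proofs of (1)–(3) fix $J$ and average over it only at the end. They therefore apply equally to a random block of a partition. No argument with this property can prove Proposition 2.

**Proposition 5.** *Suppose that $M$ divides $N$ and that $J$ is instead a uniformly chosen block of a fixed partition of $[N]$ into sets of size $M$. For every $t\le M/N$, there is an example with loss in $[-1,1]$, $\mathcal K_M\le t$, and*
$$\overline{\mathrm{gen}}\ge c\,t\min\{1,\sqrt{\Lambda(t)/M}\}.$$

For instance, when $M=\sqrt N$ and $t=1/N$, a partition is worse than a uniformly random subset by a factor of order $\sqrt{\log N}$.

## IV. Comparison of the Bounds on a Noisy Algorithm

In this section, we show that the gain from moving the expectations cannot be recovered by tuning the earlier bounds.

Let $n$ be a large integer and $N\ge n^2$. A sample $Z=(A,V,B)$ has three independent components: $A$ is uniform on $[0,1)$, $V$ is a uniformly random signed coordinate vector of $\mathbb R^N$, and $B$ is Bernoulli with mean $n^{-2}$. With $\xi\sim\mathcal N(0,I_N)$, the algorithm outputs $W=(H,\Theta,B_1,\dots,B_N)$, where
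$$H=\mathbf 1\Big\{\sum_iA_i\bmod1<\frac1n\Big\},\qquad\Theta=\frac H{\sqrt n}\sum_iV_i+\xi.$$
The loss is $\ell(W,Z)=-H\langle\operatorname{sign}\Theta,V\rangle\in[-1,1]$. In words, a rare and noise-sensitive event triggers a noisy gradient step, and a rare attribute of each sample is disclosed.

**Proposition 6.** *For this algorithm, $\overline{\mathrm{gen}}=\Omega(n^{-3/2})$, and Proposition 2 with $M=n$ gives $O(n^{-3/2}\sqrt{\log n})$. In contrast, the following are all $\Omega(1/n)$:*

*(i) the bounds (1), (2), and both forms of (3), in either setting, for every $M$, $R$, and $Q$;*

*(ii) the bounds based on $I(W;Z_i)$ and on $I(W;U_i|\tilde Z_i,\tilde Z_{i+N})$ [7, Propositions 1 and 3].*

For example, with $n=N^{1/5}$ the guarantee improves from $N^{-1/5}$ to $N^{-3/10}\sqrt{\log N}$.

**Remark 3.** We claim no improvement over bounds that use the geometry of the loss, such as the coupling bounds of [12, Section 5]. Nor do we claim one over the individual-sample total variation bound [11, Corollary 1]. For symmetric algorithms, the latter is the exact worst case over bounded losses. However, it requires the marginals $P_{W|Z_i}$, which subset bounds are designed to avoid.

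## V. Discussion

In this paper, we determined the cost of placing all expectations outside the square root in a random subset bound. The factor $1/\sqrt M$ can be kept up to a logarithmic correction. This correction is unavoidable near $M=N$ and, for unbounded losses, near $M=1$. Between these extremes, the randomness of the subset removes it. We also showed that optimizing the prior and the auxiliary variable leads to a single functional of the conditional information density. Our constants are large, and we have not determined the sharp ones.

## Appendix

### A. Proof of Lemma 1

We may assume that the divergences involved are finite. In (i) and (ii), let $\iota=\log(dP/dQ)$.

(i) Comparing derivatives gives $(1-e^{-t})_+\le\rho(t)$. Hence $\mathrm{TV}(P,Q)=\mathbb E_P[(1-e^{-\iota})_+]\le D_\rho(P\|Q)$. For $t\ge0$ we have
$$\rho(t)^2=2t-2\rho(t)\le2(t-1+e^{-t}),$$
and the outer inequality is trivial for $t<0$. Jensen's inequality and $\mathbb E_P[e^{-\iota}]\le1$ give $D_\rho^2\le2D_{\mathrm{KL}}$.

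(ii) Since $\sqrt{2\iota_+}\le1+\rho(\iota)$,
$$A-e^{-\iota}\Gamma(A)=\int_0^A\big(1-e^{r^2/2-\iota}\big)dr\le\sqrt{2\iota_+}\,(1-e^{-\iota})_+\le2\rho(\iota).$$
Multiply by $\chi$ and integrate under $P$.

(iii) Let $\mathsf Q=P_{J,X}\times Q_{W|J,X_{J^c}}$. Let $k$ be the density of the $(J,X_{J^c},W)$-marginal of $\mathsf P$ with respect to that of $\mathsf Q$. Then $k=d\mathsf P^*/d\mathsf Q$, so $\mathsf P$-a.s.
$$\log\frac{d\mathsf P}{d\mathsf P^*}=\log\frac{d\mathsf P}{d\mathsf Q}-\log k.$$
Moreover,
$$\mathbb E_{\mathsf P}[\rho(-\log k)]\le\mathbb E_{\mathsf Q}[k(-\log k)_+]\le\mathbb E_{\mathsf Q}[(1-k)_+]\le\mathrm{TV}(\mathsf P,\mathsf Q).$$
The claim follows from the subadditivity of $\rho$ and (i).

(iv) Fix $i$ and a value of $J$ containing $i$. Marginalizing $\mathsf P\ll\mathsf P^*$ gives $P_{W,X_1,\dots,X_i}\ll\pi\times P_{X_i}$ for some law $\pi$. Normalizing the density, as in (iii), allows us to replace $\pi$ by $P_{W,X_1,\dots,X_{i-1}}$. Induction on $i$ completes the proof. ∎

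### B. Proof of Proposition 1

*Lower bound.* Apply Lemma 1(i) given $(J,X,R)$, and then discard $R$ by data processing. Since $R$ is independent of $(J,X)$, the averaged prior still does not depend on $X_J$. Lemma 1(iii) gives $\mathcal I_M\le2\sqrt2\,\mathcal K_M$.

*Upper bound.* Assume $\mathcal I_M<\infty$. Let $R$ be a Poisson process of points $(w,t)$ with intensity $P_W\times\mathrm{Leb}(0,\infty)$. In the randomized subsample setting, the first coordinates are generated from $\tilde S$ and independent uniform variables. In that case $R$ stores the uniform variables, so it is independent of $\tilde S$.

Given a probability density $q$ with respect to $P_W$, rank the points with $q(w)>0$ by the key $t/q(w)$. By the mapping theorem, the keys form a unit-rate Poisson process. The ranked first coordinates are i.i.d. with density $q$ and independent of the keys. Let $K_R(q)$ be the distribution that outputs the first coordinate of the $j$-th point with probability $\pi_j=j^{-5}/\sum_kk^{-5}$. Its average over $R$ has density $q$.

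Fix $(J,X)$. Let $p$ and $q$ be the densities of $P_{W|X}$ and $P_{W|J,X_{J^c}}$, which exist by Lemma 1(iv). We use the posterior $K_R(p)$ and the prior $K_R(q)$.

Let $w$ and $\theta$ be the first coordinate and the key of the $j$-th point in the $p$-ranking, and put $e^\iota=p(w)/q(w)$. The $q$-rank of this point is at most $j+n_j$, where $n_j$ counts the points $(w',t')$ with
$$\theta p(w')<t'<\theta e^\iota q(w').$$
Given the first $j$ points, the process on $\{t'>\theta p(w')\}$ is Poisson with its original intensity. Since $\mathbb E[\theta|w]=j$,
$$\mathbb E[n_j|w]=j\int(e^\iota q-p)_+\,dP_W\le j\beta,\qquad\beta\triangleq(e^\iota-1)_++\mathrm{TV}(p,q).$$
Data processing from points to hypotheses gives $D\le5\sum_j\pi_j\log(1+n_j/j)$.

We bound $\sqrt{\log(1+n_j/j)}$ in two ways. It is concave in $n_j$, and it is at most $n_j/\sqrt j$ because $n_j$ is an integer. Therefore,
$$\mathbb E\big[\sqrt{\log(1+n_j/j)}\,\big|\,w\big]\le\sqrt j\,\omega(\beta),\qquad\omega(s)\triangleq\min\{s,\sqrt{\log(1+s)}\}.$$
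The function $\omega$ is concave and vanishes at zero, so it is subadditive. Also, $e^t-1\le2\rho(t)$ on $[0,\frac12]$ and $\sqrt t\le2\rho(t)$ on $[\frac12,\infty)$. Thus $\omega(\beta)\le\mathrm{TV}(p,q)+2\rho(\iota)$, and Lemma 1(i) gives $\mathbb E[\omega(\beta)]\le3D_\rho(p\|q)$. Finally,
$$\mathbb E_R\big[\sqrt D\big]\le3\sqrt5\sum_jj^{-2}\,D_\rho(p\|q)\le12D_\rho(p\|q).$$
Averaging over $(J,X)$ proves the claim. ∎

### C. A tail bound and a smoothing lemma

We treat both settings together. In the standard setting, let
$$f_i(w,z)=\big(L_{P_Z}(w)-\ell(w,z)\big)/\sigma.$$
In the randomized subsample setting, fix $\tilde S$ and let
$$f_i(w,u)=\big(\ell(w,\tilde Z_{i+(1-u)N})-\ell(w,\tilde Z_{i+uN})\big)/\sigma.$$
For bounded losses we take $\sigma=b-a$, so that $|f_i|\le1$. In every case, for fixed $w$, the variables $f_i(w,X_i)$ are independent, centered, and $1$-subgaussian.

Write $\mathcal I=D_\rho(\mathsf P\|\mathsf P^*)$, which we assume finite, and
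$$Y=\frac{\sqrt M}N\sum_{i=1}^Nf_i(W,X_i),\qquad G=\frac1{\sqrt M}\sum_{i\in J}f_i(W,X_i).$$
Then $\mathbb E_{\mathsf P}[G|W,X]=Y$ and $\overline{\mathrm{gen}}=\sigma\,\mathbb E[Y]/\sqrt M$. Under $\mathsf P^*$, given $(J,W,X_{J^c})$, the variable $G$ is centered and $1$-subgaussian. All estimates below are affine in $\mathcal I$, so we average them over $\tilde S$ before choosing their parameters.

For $\theta>0$, Lemma 1(ii) gives
$$\mathbb E_{\mathsf P}[(\pm G-\theta)_+]\le2\mathcal I+\int_0^\infty e^{r^2/2-(\theta+r)^2/2}dr=2\mathcal I+\frac{e^{-\theta^2/2}}\theta.$$
In particular, $G$ and $Y$ are integrable. Clipping $G$ to $[-\theta,\theta]$ and using $\mathbb E_{\mathsf P^*}[G]=0$ yields
$$|\mathbb E_{\mathsf P}[G]|\le2\theta\mathcal I+2\mathcal I+2e^{-\theta^2/2}/\theta.$$
The choice $\theta^2=2\Lambda(\mathcal I_M)$ proves (6).

The next lemma concerns $Y$ rather than $G$ and gains a factor $N/M$ in the exponent. Its exponential weight is in the spirit of the monitor argument of [19].

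**Lemma 2.** *For every $\lambda\ge1$,*
$$\mathbb E_{\mathsf P}[(\pm Y-4\lambda)_+]\le3\mathcal I+e^{-\lambda^2N/M}.$$

*Proof.* By symmetry, consider the plus sign. Let $m=N/M$ and $\chi=\min\{1,e^{\lambda m(Y-4\lambda)}\}$.

Work first under $\mathsf P^*$, given $(J,W,X_{J^c})$. Then $mY-G$ is constant, so $\chi e^{-\lambda G}$ is nonincreasing in $G$. Apply Chebyshev's association inequality under the law tilted by $e^{\lambda G}$. Since $\mathbb E[e^{\lambda G}]\ge1$, for $u\ge\lambda$ we get
$$\mathbb E[\chi\mathbf 1\{G>u\}]\le\mathbb E[\chi]\,\mathbb E[e^{\lambda G}\mathbf 1\{G>u\}]\le\mathbb E[\chi]\,\mathbb E[e^{uG-(u-\lambda)u}]\le\mathbb E[\chi]\,e^{\lambda u-u^2/2}.$$
At $u=2\lambda+r$, the last exponent is $-\lambda r-r^2/2$. Multiplying by $e^{r^2/2}$, integrating over $r\ge0$, and removing the conditioning gives
$$\mathbb E_{\mathsf P^*}\big[\chi\,\Gamma((G-2\lambda)_+)\big]\le\mathbb E_{\mathsf P^*}[\chi]/\lambda\le\mathbb E_{\mathsf P}[\chi]+\mathcal I.$$
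As $\chi$ does not depend on $J$, Lemma 1(ii) yields
$$\mathbb E_{\mathsf P}[\chi Y]=\mathbb E_{\mathsf P}[\chi G]\le3\lambda\,\mathbb E_{\mathsf P}[\chi]+3\mathcal I.$$
It remains to check that $\chi\cdot(Y-3\lambda)\ge(Y-4\lambda)_+-e^{-\lambda^2m}$. This is clear for $Y\ge3\lambda$. If $s=3\lambda-Y>0$, then $\chi s=e^{-\lambda^2m}se^{-\lambda ms}\le e^{-\lambda^2m}$. ∎

Let $X'$ be obtained from $X$ by resampling each coordinate independently with probability $\delta=M/N$. Let $X''$ and $X'''$ be copies of $X'$ that are conditionally independent given $X$. For an integrable $F\ge0$, define
$$TF(x)=\mathbb E[F(X')|X=x],\qquad\nu(F)=\mathbb E|F(X)-F(X')|,$$
$$\tilde F(x)=\mathbb E\big[\operatorname{med}\{F(X'),F(X''),F(X''')\}\,\big|\,X=x\big].$$
The following lemma adapts the smoothing and random thresholding method of [16], [17] to product spaces. Inequality (7) in its proof is a reverse Poincaré inequality, of the kind used for bagging in [18].

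**Lemma 3.** *We have $\tilde F\le\frac98TF$ and $\mathbb E|F-\tilde F|\le\frac98\nu(F)$. If each $g_i(X_i)$ is centered, has variance at most $1$, and satisfies $|g_i|\le B$, then*
$$\Big|\mathbb E\Big[\tilde F(X)\frac{\sqrt M}N\sum_ig_i(X_i)\Big]\Big|\le3\nu(F)\Big(1+\frac B{\sqrt M}\Big).$$

*Proof.* Each of $F$, $TF$, $\tilde F$, and $\nu(F)$ is the integral over $s>0$ of the corresponding object for $\mathbf 1\{F>s\}$. Hence we may assume that $F$ is an indicator.

Put $h=TF$. Then $\mathbb E|F-h|=\nu(F)$ and $\tilde F=\psi(h)$, where $\psi(h)=3h^2-2h^3$. The first two claims follow from $\psi(h)\le\frac98h$ and $1-\psi(h)=\psi(1-h)$.

Fix $x$. Let $\Delta_i$ be the change in $h(x)$ when $x_i$ is replaced by a fresh sample $\hat X_i$. Let $h_i(z)$ be the mean of $F(X')$ given $X=x$, with the $i$-th coordinate of $X'$ set to $z$. Then $\Delta_i=(1-\delta)(h_i(\hat X_i)-h_i(x_i))$, and
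$$\operatorname{Var}(h_i(X_i'))\ge\delta(1-\delta)\,\mathbb E\big[(h_i(\hat X_i)-h_i(x_i))^2\big]\ge\delta\,\mathbb E[\Delta_i^2].$$
The coordinates of $X'$ are independent given $x$, so these variances sum to at most $\operatorname{Var}(F(X'))=h(1-h)$. Therefore,
$$\frac1N\sum_i\mathbb E[\Delta_i^2]\le\frac{h(1-h)}M\le\frac1{4M}.\tag{7}$$

Now let $X$ be random. Exchanging $X_i$ with $\hat X_i$ and using that $g_i$ is centered,
$$\mathbb E[g_i(X_i)\psi(h)]=\mathbb E\big[g_i(\hat X_i)\big(\psi(h+\Delta_i)-\psi(h)\big)\big].$$
By Taylor's formula, $|\psi(h+\Delta_i)-\psi(h)|\le6h(1-h)|\Delta_i|+3\Delta_i^2$. Given $X$, apply Cauchy–Schwarz and (7) to the first term, and $|g_i|\le B$ and (7) to the second. This gives
$$\Big|\frac1N\sum_i\mathbb E[g_i(X_i)\psi(h)]\Big|\le3\,\mathbb E[h(1-h)]\Big(\frac1{\sqrt M}+\frac BM\Big).$$
The proof ends by noting that $h(1-h)\le|F-h|$. ∎

### D. Proof of Propositions 2 and 3

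Write $\mathbb E_0$ for the expectation under $P_W\times P_X$, and let $p(w,x)$ be the density from Lemma 1(iv). Define $Tp$ and $\tilde p$ separately for each $w$.

*Step 1: sensitivity of $p$.* Let $p_J$ be the average of $p$ over $x_J$. Then $\mathbb E_J\mathbb E_0|p-p_J|=2\,\mathrm{TV}(\mathsf P,\mathsf P^*)\le2\mathcal I$. Resampling a subset of $J$ does not change $p_J$. Hence resampling a uniformly random set of any size at most $M$ changes $p$ by at most $4\mathcal I$ in $L^1$.

A uniformly random set of size $k$ splits into $\lceil k/M\rceil$ such sets. The number $k$ of coordinates resampled in $X'$ has mean $M$, so $\mathbb E\lceil k/M\rceil\le2$. By the triangle inequality,
$$\int\nu(p(w,\cdot))\,dP_W(w)\le8\mathcal I.\tag{8}$$

*Step 2: replacing $p$ by $\tilde p$.* Let $\mathsf P'$ and $\mathsf P'^*$ be the images of $\mathsf P$ and $\mathsf P^*$ under the resampling $X\to X'$. By reversibility, $Tp$ is the density of $(W,X')$. Under $\mathsf P'^*$, the block $X'_J$ is independent of $(W,X'_{J^c})$ given $J$, and the latter pair has the same law as under $\mathsf P'$. Data processing gives $D_\rho(\mathsf P'\|\mathsf P'^*)\le\mathcal I$. Thus Lemma 2 also applies to $\mathsf P'$.

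Fix $\kappa\ge1$ and put $\lambda=\sqrt{1+\kappa M/N}$, so that $e^{-\lambda^2N/M}\le e^{-\kappa}$. Clipping $Y$ to $[-4\lambda,4\lambda]$ and using Lemmas 2 and 3 with (8),
$$\begin{aligned}\mathbb E_0[(p-\tilde p)Y]&\le4\lambda\,\mathbb E_0|p-\tilde p|+\mathbb E_{\mathsf P}[(Y-4\lambda)_+]+\tfrac98\,\mathbb E_{\mathsf P'}[(-Y-4\lambda)_+]\\&\le36\lambda\mathcal I+\tfrac{17}8\big(3\mathcal I+e^{-\kappa}\big).\end{aligned}\tag{9}$$

*Step 3: bounded losses.* Lemma 3 with $g_i=f_i(w,\cdot)$ and $B=1$ gives $\mathbb E_0[\tilde pY]\le48\mathcal I$. Adding (9), and repeating the argument for $-f_i$,
$$|\mathbb E_{\mathsf P}[Y]|\le91\lambda\mathcal I+3e^{-\kappa}.$$
Average over $\tilde S$ if it is present, and take $\kappa=\Lambda(\mathcal I_M)$, so that $e^{-\kappa}\le\mathcal I_M$. This proves Proposition 2. If $\mathcal I_M=0$, then $\mathsf P=\mathsf P^*$ and the error is zero.

*Step 4: subgaussian losses.* Let $\beta^2=2\kappa+2\log(4M)$, so that $\beta>2$. Let $g_i$ be $f_i$ clipped to $[-\beta,\beta]$ and then centered, and put $o_i=(|f_i|-\beta)_+$. Then $g_i$ has variance at most $1$, $|g_i|\le2\beta$, and $|f_i-g_i|\le o_i+\int o_i\,dP_{X_i}$. With $A=M^{-1/2}\sum_{i\in J}o_i$, Lemma 3 gives
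$$\mathbb E_0[\tilde pY]\le24\mathcal I\Big(1+\frac{2\beta}{\sqrt M}\Big)+\frac98\big(\mathbb E_{\mathsf P'}[A]+\mathbb E_{\mathsf P'^*}[A]\big).\tag{10}$$

For fixed $w$, we have $\Pr(o_i>r)\le2e^{-(\beta+r)^2/2}$. Integrating this tail,
$$\mathbb E\big[e^{o_i^2/2}\mathbf 1\{o_i>0\}\big]\le2e^{-\beta^2/2}(1+\beta^{-2})\le\frac{5e^{-\kappa}}{8M}.$$
Next, $\Gamma(y)\le e^{y^2/2}\mathbf 1\{y>0\}$, because $\int_0^1(1-r)e^{r^2/2}dr<1$. Together with $A^2\le\sum_{i\in J}o_i^2$, this yields
$$\mathbb E_{\mathsf P'^*}[\Gamma(A)]\le\mathbb E_{\mathsf P'^*}\prod_{i\in J}\big(1+e^{o_i^2/2}\mathbf 1\{o_i>0\}\big)-1\le e^{\frac58e^{-\kappa}}-1\le e^{-\kappa}.$$
By Lemma 1(ii) and $A\le\Gamma(A)$, the last term of (10) is at most $\frac94(\mathcal I+e^{-\kappa})$.

Finally, $\beta^2/M\le3(1+\kappa/M)$. Adding (9) and (10), for either sign of $f_i$, gives
$$|\mathbb E_{\mathsf P}[Y]|\le152\,\mathcal I\sqrt{1+\frac{\kappa M}N+\frac\kappa M}+5e^{-\kappa}.$$
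Taking $\kappa=\Lambda(\mathcal I_M)$ proves Proposition 3. ∎

### E. Proof of Propositions 4 and 5

A prior for the standard setting is also a prior for the randomized subsample setting, with the same $\mathcal K_M$. It therefore suffices to work in the standard setting. In each example, the population risk is zero and $\overline{\mathrm{gen}}=-\mathbb E[\ell(W,Z_1)]$.

The first two examples use $W=\epsilon\sum_iZ_i+\xi$, with $\xi$ standard Gaussian. The prior omits the terms with $i\in J$, so $D=\frac{\epsilon^2}2\|\sum_{i\in J}Z_i\|^2$.

*Example 1.* Let $Z\sim\mathcal N(0,I_d)$, $\ell(w,z)=-\langle w,z\rangle/\|w\|$, and $\epsilon^2=2t^2/(Md)$. The loss is $1$-subgaussian and $\mathcal K_M\le t$. Since $\mathbb E[Z_1|W]=\epsilon W/(1+N\epsilon^2)$,
$$\overline{\mathrm{gen}}=\frac{\epsilon\,\mathbb E\|\xi\|}{\sqrt{1+N\epsilon^2}}\longrightarrow t\sqrt{2/M}\qquad\text{as }d\to\infty.$$

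*Example 2.* With probability $\eta$, let $Z$ be a uniformly random signed coordinate vector of $\mathbb R^N$. Otherwise, let $Z=0$. Then $\mathcal K_M\le\epsilon\min\{\sqrt M,M\eta\}$. Take $\ell(w,z)=-\gamma\langle\operatorname{sign}w,z\rangle$.

Given $Z_1\ne0$, the rest of $W$ in the coordinate of $Z_1$ is a symmetric variable $\zeta$. With probability at least $(1-1/N)^{N-1}\ge1/e$, no other sample uses that coordinate, and then $\zeta$ is standard Gaussian. Hence
$$\overline{\mathrm{gen}}=\gamma\eta\Pr(|\zeta|<\epsilon)\ge c\gamma\eta\min\{1,\epsilon\}.\tag{11}$$
The choice $\gamma=\eta=1$ and $\epsilon=t/\sqrt M$ gives a bounded loss with $\overline{\mathrm{gen}}\ge c\min\{1,t/\sqrt M\}$.

For $t\le1$, choose instead $\epsilon=1$, $\eta=t/(4M)$, and $\gamma^2=\log(1/\eta)\ge\Lambda(t)$. The loss is symmetric, with even moments $\eta\gamma^{2k}\le k!\le(2k-1)!!$, so it is $1$-subgaussian. Now (11) gives $\overline{\mathrm{gen}}\ge ct\sqrt{\Lambda(t)}/M$.

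*Example 3.* Let $Z\sim\mathcal N(0,1)$, partition $[N]$ into blocks of size $k$, and let $t\le k/N$. Choose $u$ with $\Pr(Z>u)=t/8$, so that $u\ge c\sqrt{\Lambda(t)}$. Say that a block *fires* if its sample mean exceeds $u/\sqrt k$. The algorithm outputs $W=1$ if some block fires, and a uniformly random sign otherwise.

Let $\ell(w,z)=-w\phi(z)$, with $\phi(z)=z$ or $\phi(z)=\operatorname{sign}z$. Since $\phi(Z_1)$ is centered and independent of the other blocks,
$$\overline{\mathrm{gen}}=\Pr(\text{no other block fires})\;\mathbb E\big[\phi(Z_1)\mathbf 1\{\text{the block of }Z_1\text{ fires}\}\big].$$
The first factor is at least $7/8$. Given its block mean $m$, we have $Z_1\sim\mathcal N(m,1-1/k)$. The two losses therefore give, respectively,
$$\overline{\mathrm{gen}}\ge ct\sqrt{\Lambda(t)/k}\qquad\text{and}\qquad\overline{\mathrm{gen}}\ge ct\min\{1,\sqrt{\Lambda(t)/k}\}.$$

For Proposition 4 with $t\le1$, take $k=N$ and the uniform prior, so that $\mathcal K_M\le t/8$. The three examples then supply every term, and we choose the one with the largest error. For $t>1$ we have $\Lambda(t)\le2$, so Example 1 and the bounded version of Example 2 suffice.

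For Proposition 5, take the given partition, with $k=M$. Let the prior run the algorithm on the blocks other than $J$. Then $D=\log2$ if $J$ is the only block that fires, and $D=0$ otherwise. Again $\mathcal K_M\le t/8$. ∎

### F. Proof of Proposition 6

*The true error.* The bit $H$ is independent of the $V_i$ and has mean $1/n$. Thus (11) gives $\overline{\mathrm{gen}}\ge cn^{-3/2}$.

*The new bound.* Let $M=n$. Consider the prior that draws $H$ and $B_J$ from their marginals, copies $B_{J^c}$, and omits the terms $i\in J$ from $\Theta$. The log-likelihood ratio is a sum of contributions from $H$, $\Theta$, and the $B_i$ with $i\in J$.

By the subadditivity of $\rho$, we may bound these separately. A Bernoulli variable of mean $\eta$ contributes at most $\eta(1+\sqrt{2\log(1/\eta)})$ to $D_\rho$. By Lemma 1(i), $\Theta$ contributes at most $n^{-1}\mathbb E\|n^{-1/2}\sum_{i\in J}V_i\|\le1/n$. Lemma 1(iii) gives $\mathcal I_n\le C\sqrt{\log n}/n$. Since $N\ge n^2$, Proposition 2 gives the stated rate.

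*Bounds that see the disclosed bits.* The hypothesis reveals $B_i$. It also reveals $U_i$ whenever the two candidates in position $i$ have different values of $B$, which has probability at least $n^{-2}$. Both individual informations are therefore at least $c/n^2$, which proves (ii). In the standard setting, $\mathbb E_{X_J}[D]$ is at least the entropy of $B_J$, and hence at least $M/n^2$. So (1) is $\Omega(1/n)$ in that setting.

By Lemma 1(iii), $\mathcal I_M$ in the randomized subsample setting is at most twice its value in the standard setting. Hence we only need the former from now on. We use the following consequence of Hölder's inequality, valid for $v\ge0$:
$$\mathbb E[\sqrt v]\ge\mathbb E[v]^{3/2}/\mathbb E[v^2]^{1/2}.\tag{12}$$

*Bound (3).* By Lemma 1 and data processing, both forms are at least $c(1+\mathcal I_M)/\sqrt M$. Let $K$ count the positions in $J$ whose candidates have different values of $B$. It is binomial with mean at least $M/n^2$. Keeping only the disclosed bits, the information density is $K\log2$. By (12),
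$$1+\mathcal I_M\ge\mathbb E\sqrt{1+K}\ge\sqrt{(1+\mathbb E K)/2}\ge c\sqrt M/n.$$

*Bound (2).* Let $q=\Pr(H=1|J,U_{J^c},\tilde S)$ and $v=q(1-q)$. Further conditioning on $R$ does not change $q$, because $H$ is a function of $S$. The sums $\sum_iA_i\bmod1$ corresponding to the $2^M$ values of $U_J$ are uniform and pairwise independent. Therefore,
$$\mathbb E[q]=\frac1n,\qquad\operatorname{Var}(q)=\frac{2^{-M}}n\Big(1-\frac1n\Big),\qquad\mathbb E[v]\ge\frac1{4n},\qquad\mathbb E[v^2]\le\frac1n\Big(2^{-M}+\frac1n\Big).$$
It follows that $3\mathcal K_M\ge\mathcal I_M\ge\mathrm{TV}(\mathsf P,\mathsf P^*)\ge2\mathbb E[v]\ge1/(2n)$.

*Bound (1).* Let $I$ be the mutual information between $W$ and $U_J$ at the realized value of $(J,U_{J^c},\tilde S,R)$. Then $\mathbb E_{U_J}[D]\ge I$ and $v\le I\le M$. If $M\le n$, inequality (12) gives
$$\mathbb E\sqrt{I/M}\ge\frac1{8n\sqrt{M2^{-M}+M/n}}\ge\frac1{10n}.$$

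If $M>n$, note that $G$ from Appendix C vanishes when $H=0$. Thus $e^{sG-s^2H/2}$ has conditional mean at most $1$ under the product of the conditional laws of $W$ and $U_J$. The Donsker–Varadhan inequality, optimized over $s$, bounds the conditional mean of $G$ by $\sqrt{2qI}$. Using $\sqrt q\le n^{-1/2}+|q-1/n|^{1/2}$ and $I\le M$,
$$cn^{-3/2}\le\overline{\mathrm{gen}}\le2\sqrt2\,\mathbb E\sqrt{qI/M}\le2\sqrt2\Big(n^{-1/2}\,\mathbb E\sqrt{I/M}+2^{-n/4}\Big).$$
Hence $\mathbb E\sqrt{I/M}=\Omega(1/n)$ in this case as well. ∎
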